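# Initial Feasibility of Model Predictive Control for District Heating Grids: Linear Horizons in Radial Grids with Reserve, PSPACE-Hardness in Meshed Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) with terminal ingredients steers a district heating grid (DHG) to a new set point, provided that its first optimization problem is feasible. We show that this hypothesis depends decisively on the grid topology. We consider lumped two-pipe grids with variable mass flows and constant demand. In a radial grid with any number of producers and storages, every set point change is feasible under two conditions: flows, heat supply and return temperatures have some reserve, and the temperature margin exceeds an explicit heat loss term. This term vanishes without losses. A sufficient horizon is given in closed form, and the grid size enters it only through quantities accumulated along paths. In contrast, a single ring can make a set point change impossible, even without losses. In meshed grids, the necessary horizon can be exponential in the grid size for every convex invariant terminal region, and deciding whether any horizon suffices is PSPACE-hard.

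## I. Introduction

District heating grids (DHGs) based on renewable sources have several producers at different temperature levels, thermal energy storages (TESs) and variable mass flows. Their operator must move between set points without violating temperature or flow limits. Model predictive control (MPC) with terminal ingredients guarantees this if it is *initially feasible*, that is, if the terminal region can be reached within the prediction horizon [4], [5].

Earlier work can be divided into results on controllers and results on feasible sets.

On the controller side, the closest work is by Rose, Gernandt, Machado and Schiffer [1]. Building on [2], [3], they derive a bilinear DHG model, give a topological condition for its local stabilizability, and simulate a set point change. They assume initial feasibility and leave scalability open. Dissipativity for economic MPC of DHGs is examined in [6]. MPC for tracking handles set point changes when the admissible steady outputs form a convex set [7] or can be mapped homeomorphically onto one [8].

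The feasible sets of DHGs are nonconvex because of mixing, and global optimization relies on spatial branch-and-bound [9]. The related static pooling problem is NP-hard [10], as is a two-stage model of gas flows [11]. In power grids, radial topologies have favorable geometric properties [12], [13]. To our knowledge, no earlier result determines when one DHG set point can be reached from a distant one, or how long this takes.

This paper makes three contributions. They concern the model of [1] on two-pipe grids with constant demand.

First, we prove initial feasibility of set point changes in radial grids, with an explicit horizon (Theorem III.7). Each supply component may have its own upper and lower temperature bound. We need a reserve assumption and a temperature margin larger than a loss term $\delta$. The main tool is an explicit path between the set points on which each junction advances at its own pace.

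Second, we show that radiality cannot be dropped. One ring can rule out every horizon, and many rings can force an exponential one. We also show that the linear growth of our bound for radial grids is necessary (Theorem III.10).

Third, we prove that initial feasibility is PSPACE-hard, even for planar supply networks with bounded parameters and a fixed margin. For lossy grids without TESs and transitions with a margin, we give matching upper bounds (Proposition III.11).

Several ideas are borrowed. Following a path of steady states slowly is the quasi-static method of [14]. Our interpolation is a form of Bayes' rule, as in Kuhn's passage from mixed to behavior strategies [15]. Its obstruction on rings resembles the cycle condition of [13]. The combinatorial hardness comes from [16], and formulas with exponentially distant solutions were constructed in [17].

Section II describes the model, and Section III contains the controller and the results. Section IV gives two examples, and Section V concludes.

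### Notation

Superscripts $\sigma\in\{I,II\}$ label two set points. For a quantity $\psi$ with values $\psi^I,\psi^{II}$ and $\mu\in[0,1]$, let
$$\langle\psi\rangle_\mu=(1-\mu)\psi^I+\mu\psi^{II}.$$
Products and quotients inside the brackets are formed at each set point before averaging. The value at the next time step is written $\psi^+$. Vector inequalities hold entrywise.

## II. Thermo-hydraulic model

We use the Euler-discretized model of [1], with temperatures measured from the ambient temperature and unit heat capacity. The DHG is a directed graph $(\mathcal V,\mathcal E)$. Vertices are junctions or the hot and cold layers of TESs. Edges are pipes, producers or consumers.

Each element of $\mathcal C=\mathcal V\cup\mathcal E$ is called a *cell*. It has a mass $m_i>0$, a temperature $T_i$ and a loss coefficient $\kappa_i\ge0$. An edge $e=(v,w)$ with mass flow $q_e\ge0$ gives two *arcs* $v\to e\to w$, both carrying $q_e$. We write $q_{ji}$ for the flow on the arc $j\to i$. The inflow and the mixing fractions of a cell are
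$$Q_i=\sum_{j\to i}q_{ji},\qquad \pi_{ji}=q_{ji}/Q_i\quad(\text{if }Q_i>0).$$

### Balance of mass

The masses obey
$$m_i^+=m_i+\Delta t\Big(Q_i-\sum_{i\to l}q_{il}\Big).\tag{1}$$
The flows must keep the total mass of each TES constant, as well as the mass of every other cell.

### Balance of energy

The temperatures obey
$$T_i^+=T_i+\frac{\Delta t}{m_i}\Big(\sum_{j\to i}q_{ji}(T_j-T_i)-\kappa_iT_i+P_i-D_i\Big).\tag{2}$$
The injected heat flow $P_i$ vanishes except at producers. The constant demand $D_i\ge0$ vanishes except at consumers.

### State space model

We write (1) and (2) as $x^+=f(x,u)$. The state $x$ consists of the hot layer masses and all temperatures, and the input is $u=(q,P)$.

The state set $\mathbb X$ is a box that keeps all masses positive and imposes $T^{\rm lb}\le T\le T^{\rm ub}$, with all temperature bounds in $[0,T_{\max}]$. The input set $\mathbb U$ is given by the mass conditions above and by $q^{\rm lb}\le q\le q^{\rm ub}$, $0\le P\le P^{\rm ub}$. A trajectory in $\mathbb X\times\mathbb U$ is *admissible*.

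**Assumption II.1.**

(i) The DHG is a *two-pipe grid*. Its supply pipes form a connected graph without directed cycles. Each supply vertex $v$ has a return twin $v'$, and each supply pipe $(v,w)$ has a return twin $(w',v')$. Producers are edges $(v',v)$, consumers are edges $(v,v')$, and the layers of a TES form a pair $v,v'$.

(ii) On $\mathbb X\times\mathbb U$, $\Delta t\,(Q_i+\kappa_i)\le m_i$ for all cells.

(iii) Only consumers have nonzero lower flow bounds.

This assumption holds throughout. Part (ii) is the usual step size condition for upwind schemes.

The set $\mathcal S$ of *supply cells* consists of the supply vertices, supply pipes, producers and consumers. All other cells are *return cells*. The grid is *radial* if its supply pipes form a tree when directions are ignored. An undirected cycle of supply pipes is a *ring*. In a radial grid, twin pipes carry equal flows, since they separate the grid into two parts of constant mass.

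Deleting the arcs that enter producers leaves an acyclic graph on $\mathcal C$, the *cut graph*. For a vector $\xi$ indexed by cells, $\|\xi\|_{\rm p}$ denotes the largest sum of $|\xi_i|$ along a directed path of this graph. Vectors on $\mathcal S$ are extended by zero.

## III. Model predictive controller

A *set point* is a steady state in $\mathbb X\times\mathbb U$ with all flows positive. A *transition* between two set points is an infinite admissible trajectory that starts at $x^I$ and converges to $x^{II}$. Temperatures have *margin* $\varepsilon$ if they keep distance at least $\varepsilon$ from their bounds.

**Definition III.1.** A *terminal region of radius* $\varrho>0$ is a convex set $\mathbb X_{\rm f}\subseteq\mathbb X$ with two properties. For each $x\in\mathbb X_{\rm f}$, some $u\in\mathbb U$ gives $f(x,u)\in\mathbb X_{\rm f}$. Moreover, $\mathbb X_{\rm f}$ contains all states with the masses of $x^{II}$ and $\|T-T^{II}\|_\infty\le\varrho$.

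This includes the invariant ellipsoids of [1], [4].

**Problem III.2 (MPC with terminal ingredients).** Given $x_0\in\mathbb X$, minimize the sum of the stage costs and the terminal cost over all admissible trajectories of length $N$ with $x(0)=x_0$ and $x(N)\in\mathbb X_{\rm f}$.

Suppose that the costs are quadratic and positive definite, and that the terminal cost satisfies the usual decrease condition. Then feasibility at $x_0$ implies that the closed loop stays admissible and converges to $x^{II}$ [5, Ch. 5]. We therefore study feasibility, which does not depend on the costs.

### Tracking of planned temperatures

Fix a sequence of positive flows that satisfies the flow and mass constraints, and a sequence of planned temperatures $\hat T$. Let each producer $i$, with inlet vertex $j$, apply
$$P_i=Q_i(\hat T_i-T_j)+\kappa_i\hat T_i.\tag{3}$$
Define the residual $r_i=0$ at producers and
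$$r_i=\sum_{j\to i}\pi_{ji}\hat T_j-\hat T_i-\frac{\kappa_i\hat T_i+D_i}{Q_i}$$
elsewhere. With $\lambda_i=\Delta t\,Q_i/m_i$, the error $e=T-\hat T$ satisfies
$$e_i^+=\Big(1-\lambda_i-\frac{\Delta t\,\kappa_i}{m_i}\Big)e_i+\lambda_i\Big(\sum_{j\to i}\pi_{ji}e_j+\xi_i\Big),\qquad \xi_i=r_i-\frac{\hat T_i^+-\hat T_i}{\lambda_i}.\tag{4}$$
The sum runs over the cut graph, so it is empty at producers. In particular, the equations on $\mathcal S$ do not involve return cells.

**Lemma III.3.** *Consider (4) on $\mathcal S$ or on $\mathcal C$.*

*(a) If $|\xi_i(k)|\le\bar\xi_i$ for all $k$, then $\|e(k)\|_\infty\le\|e(0)\|_\infty+\|\bar\xi\|_{\rm p}$.*

*(b) If $\xi=0$ and $m_i/Q_i\le\theta_i$ at all times, then with $\tau=\|\theta\|_{\rm p}$,*
$$\|e(k)\|_\infty\le2\|e(0)\|_\infty\exp\big(-k\Delta t/(2\tau)\big).$$

*Proof.* By Assumption II.1(ii), the coefficient of $e_i$ in (4) lies in $[0,1-\lambda_i]$.

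(a) Let $E_i$ be $\|e(0)\|_\infty$ plus the largest sum of $\bar\xi$ along a path ending at $i$. Then $\bar\xi_i\le E_i$, and $E_j+\bar\xi_i\le E_i$ for $j\to i$. Hence $|e|\le E$ implies $|e^+|\le E$.

(b) Let $\tau_i$ be the largest sum of $\theta$ along a path ending at $i$. Suppose $|e_i|\le K(\tau+\tau_i)$ for all $i$. Since $\tau_j\le\tau_i-\theta_i$ for $j\to i$ and $\lambda_i\theta_i\ge\Delta t$,
$$|e_i^+|\le K(\tau+\tau_i-\lambda_i\theta_i)\le K(\tau+\tau_i)\Big(1-\frac{\Delta t}{2\tau}\Big).$$
Start with $K=\|e(0)\|_\infty/\tau$ and iterate. ∎

### Set point changes in radial grids

Fix a radial grid and two set points. The arcs within $\mathcal S$ form a tree, so there are numbers $b_i$, $i\in\mathcal S$, with
$$b_j-b_i=\ln\big(\pi^{II}_{ji}/\pi^I_{ji}\big)\quad\text{for every arc }j\to i\text{ in }\mathcal S.\tag{5}$$
On a ring, (5) generally has no solution. Let
$$W=\max_ib_i-\min_ib_i.$$
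Then $W$ is at most the diameter of the tree times the largest absolute value of the right-hand side of (5). With a single producer, $W=0$.

For $i\in\mathcal S$ and a consumer $c$ downstream of or equal to $i$, let $g^\sigma_{ic}$ be $Q_c^\sigma$ times the product of the fractions $\pi^\sigma$ on the path from $i$ to $c$. This is the part of the flow through $i$ that ends at $c$. The balance of mass gives $\sum_cg^\sigma_{ic}=Q_i^\sigma$. Define
$$\hat Q_i(\mu)=\sum_c\frac1{\langle1/g_{ic}\rangle_\mu},\qquad \underline Q_i=\sum_c\min_\sigma g^\sigma_{ic},\tag{6}$$
and give each return cell the value $\underline Q_i$ of its twin. The *loss term* is
$$\delta=\|(\delta_i)_{i\in\mathcal S}\|_{\rm p},\qquad \delta_i=\kappa_i\max_{\mu\in[0,1]}\Big|\langle T_i/Q_i\rangle_\mu-\frac{\langle T_i\rangle_\mu}{\hat Q_i(\mu)}\Big|.\tag{7}$$
Let $\theta_i$ be the largest admissible mass of cell $i$ divided by $\underline Q_i$, and set
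$$\tau=\|\theta\|_{\rm p},\qquad \Theta=\max_{i\in\mathcal S}|T_i^{II}-T_i^I|,\qquad \Lambda=\big\|(\kappa_iT_i^{II}/Q_i^{II})_{i\in\mathcal S}\big\|_{\rm p}.$$
These are a transport time, the size of the temperature change, and the largest temperature drop caused by losses along a supply path.

**Assumption III.4 (Reserve).** There is $\gamma\in(0,1/2]$ such that:

(i) $(1+\gamma)q^{II}\le q^{\rm ub}$.

(ii) For each arc $j\to i$ into a return cell, $T_j^{\rm ub}\le T_i^{\rm ub}$ and $\underline Q_i(T_j^{\rm lb}-T_i^{\rm lb})\ge2\kappa_iT_i^{\rm lb}$.

(iii) For each producer $i$ with inlet vertex $j$, $T_j^{\rm ub}\le\min_\sigma T_i^\sigma$ and
$$(1+\gamma)\max_\sigma Q_i^\sigma(T_i^\sigma-T_j^{\rm lb})+\kappa_i\max_\sigma T_i^\sigma\le P_i^{\rm ub}.$$

Part (ii) says that the return bounds hold whenever the consumer bounds do. It is satisfied if consumers and return cells share one interval whose lower end is the ambient temperature. Part (iii) says that each producer can reach its outlet temperature from any admissible return temperature.

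We now construct the path between the set points. For $s\in[-\infty,\infty]$ and cells in $\mathcal S$, let
$$\mu_i=\frac{1}{1+\exp(-s-b_i)},\quad \hat T_i=\langle T_i\rangle_{\mu_i},\quad \hat\pi_{ji}=\langle\pi_{ji}\rangle_{\mu_i},\quad \hat Q_i=\hat Q_i(\mu_i).$$
The values $s=-\infty$ and $s=\infty$ give set points $I$ and $II$.

**Lemma III.5.** *For every $s$, the arc flows $\hat\pi_{ji}\hat Q_i$, copied to the return pipes, keep all masses constant. They satisfy*
$$\underline Q_i\le\hat Q_i\le\frac1{\langle1/Q_i\rangle_{\mu_i}}\le\max_\sigma Q_i^\sigma,$$
*and the residuals of $\hat T$ satisfy $|r_i|\le\delta_i$ on $\mathcal S$.*

*Proof.* For each arc $j\to i$ in $\mathcal S$ and each quantity $\psi$, we claim that
$$\langle\pi_{ji}\psi\rangle_{\mu_i}=\hat\pi_{ji}\langle\psi\rangle_{\mu_j}.\tag{8}$$
This is trivial for infinite $s$. Otherwise, the weights $(1-\mu_i)\pi^I_{ji}/\hat\pi_{ji}$ and $\mu_i\pi^{II}_{ji}/\hat\pi_{ji}$ sum to one. By (5), the second divided by the first is $\exp(s+b_j)$. So they equal $1-\mu_j$ and $\mu_j$, which proves (8).

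If $i$ follows $j$ on the path to $c$, then $g_{jc}^\sigma=\pi_{ji}^\sigma g_{ic}^\sigma$. Taking $\psi=1/g_{jc}$ in (8) gives
$$\frac1{\langle1/g_{jc}\rangle_{\mu_j}}=\frac{\hat\pi_{ji}}{\langle1/g_{ic}\rangle_{\mu_i}}.$$
Summing over $c$ yields $\hat Q_j=\sum_{j\to i}\hat\pi_{ji}\hat Q_i$ whenever $j$ is not a consumer. Together with $\sum_j\hat\pi_{ji}=1$, this is the balance of mass. It carries over to the twins.

A weighted harmonic mean lies between its arguments. It is also concave and homogeneous, hence superadditive. Applied to (6), these facts give the bounds on $\hat Q_i$.

If $i$ is not a producer, both set points satisfy
$$T_i=\sum_{j\to i}\pi_{ji}T_j-(\kappa_iT_i+D_i)/Q_i.$$
Apply $\langle\cdot\rangle_{\mu_i}$ and use (8) with $\psi=T_j$ to obtain
$$\hat T_i=\sum_{j\to i}\hat\pi_{ji}\hat T_j-\kappa_i\langle T_i/Q_i\rangle_{\mu_i}-D_i\langle1/Q_i\rangle_{\mu_i}.$$
If $D_i\ne0$, then $i$ is a consumer and $\langle1/Q_i\rangle_{\mu_i}=1/\hat Q_i$. Hence $r_i=\kappa_i\big(\langle T_i/Q_i\rangle_{\mu_i}-\hat T_i/\hat Q_i\big)$. ∎

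Without losses, the supply side is thus exactly steady along the path, and every supply temperature moves monotonically. The next lemma shows that $\delta$ is of first order in the losses and of second order in the set point change.

**Lemma III.6.** *Let $\phi_c^\sigma=g^\sigma_{ic}/Q_i^\sigma$ and $\chi_i^2=\sum_c(\phi_c^{II}-\phi_c^I)^2/\phi_c^I$. Then $\delta_i\le\kappa_i\max_\sigma T_i^\sigma/\underline Q_i$ and*
$$\delta_i\le\frac{\kappa_i}4\,\big|T_i^{II}-T_i^I\big|\,\Big|\frac1{Q_i^{II}}-\frac1{Q_i^I}\Big|+\frac{\kappa_i\max_\sigma T_i^\sigma}{Q_i^I}\,\chi_i^2.$$

*Proof.* Both terms of the difference in (7) lie in $[0,\max_\sigma T_i^\sigma/\underline Q_i]$, which gives the first bound. For the second, omit the index $i$. We have
$$\langle T/Q\rangle_\mu-\langle T\rangle_\mu\langle1/Q\rangle_\mu=\mu(1-\mu)(T^{II}-T^I)(1/Q^{II}-1/Q^I).$$
By the Cauchy–Schwarz inequality,
$$\frac1{\hat Q(\mu)}\le\sum_c(\phi_c^{II})^2\langle1/g_c\rangle_\mu=(1-\mu)\frac{1+\chi^2}{Q^I}+\frac\mu{Q^{II}}.$$
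Together with Lemma III.5, this gives $0\le1/\hat Q(\mu)-\langle1/Q\rangle_\mu\le\chi^2/Q^I$, and the bound follows. ∎

**Theorem III.7.** *Consider a radial grid and two set points that satisfy Assumptions II.1 and III.4. Suppose that their supply temperatures have margin $\varepsilon>\delta$, and let $\eta=(\varepsilon-\delta)/3$. Let $x_0\in\mathbb X$ satisfy $|T_i-T_i^I|\le\eta$ on $\mathcal S$, with arbitrary TES levels and return temperatures. Then, for every terminal region of radius $\varrho$, Problem III.2 is feasible whenever*
$$N\ge3+\frac\tau{\Delta t}\left(\frac{(1+W/4)\,\Theta+2\Lambda}\eta+\frac1\gamma+2\ln\frac{2T_{\max}}\varrho\right).\tag{9}$$

*Proof.* We use (3) throughout and choose the flows in three phases. Twin pipes always carry equal flows.

*Phase 1: temperatures.* The curve $s\mapsto(\mu_i(s))_i$ has length at most $1+W/4$ in the maximum norm. Indeed, $\mu_i'\le1/4$ on the interval $[-\max b,-\min b]$, which has length $W$. On each remaining half-line, the largest derivative belongs to a cell with extreme $b_i$ and integrates to $1/2$.

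Divide the curve into
$$K_1=\Big\lfloor\frac{\tau(1+W/4)\Theta}{\eta\,\Delta t}\Big\rfloor+1$$
pieces of equal length. Advance one piece per step, using the flows and planned temperatures of Lemma III.5. Since $1/\lambda_i\le\theta_i/\Delta t$, we obtain $|\xi_i|\le\delta_i+\eta\theta_i/\tau$ in (4).

The flows respect their upper bounds by Lemma III.5. Each consumer flow lies between its two set point values, so the lower bounds hold as well.

*Phase 2: TES levels.* Let
$$K_2=\Big\lceil\frac\tau{\Delta t}\Big(\frac1\gamma+\frac{2\Lambda}\eta\Big)\Big\rceil,\qquad \gamma'=\frac\tau{K_2\Delta t}.$$
Then $\gamma'\le\gamma$ and $2\gamma'\Lambda\le\eta$. Put $d_j=(m_j^{II}-m_j(0))/(K_2\Delta t)$ at hot layers and $d_j=0$ elsewhere. For $K_2$ steps, keep the planned temperatures, the supply mixing fractions and the consumer flows of set point $II$. Define the other supply flows recursively by
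$$Q_j=\sum_{j\to i}\pi^{II}_{ji}Q_i+d_j.$$
The TES levels then move linearly to their targets. Moreover,
$$\frac{Q_j}{Q_j^{II}}-1=\sum_{j\to i}\frac{q^{II}_{ji}}{Q_j^{II}}\Big(\frac{Q_i}{Q_i^{II}}-1\Big)+\frac{d_j}{Q_j^{II}}.$$
The sum is a convex combination, and $|d_j|/Q_j^{II}\le\gamma'\theta_j/\tau$. Induction from the consumers gives $|Q_j/Q_j^{II}-1|\le\gamma'$. The flows are therefore positive, and they satisfy their bounds by Assumption III.4(i). Only the loss part of the residual changes, so $|\xi_i|\le2\gamma'\kappa_iT_i^{II}/Q_i^{II}$.

*Phase 3: settling.* Apply $q^{II}$ with $\hat T=T^{II}$ on all cells. Then $\xi=0$. By Lemma III.3(b), the state lies in the terminal region after $K_3=\lceil(2\tau/\Delta t)\ln(2T_{\max}/\varrho)\rceil$ steps and at all later times, provided that this phase starts in $\mathbb X$.

*Admissibility.* In all phases, $|\xi_i|$ is bounded on $\mathcal S$ by
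$$\bar\xi_i=\delta_i+\eta\theta_i/\tau+2\gamma'\kappa_iT_i^{II}/Q_i^{II},\qquad \|\bar\xi\|_{\rm p}\le\delta+2\eta.$$
Lemma III.3(a) gives $|T_i-\hat T_i|\le\delta+3\eta=\varepsilon$. Since $\hat T_i$ lies between $T_i^I$ and $T_i^{II}$, all supply bounds hold.

Each return cell has $Q_i\ge\underline Q_i/2$ in all phases. If it and its predecessors satisfy their bounds, then (2) and Assumption III.4(ii) give $T_i^+\le T_i^{\rm ub}$ and
$$T_i^+\ge T_i^{\rm lb}+\frac{\Delta t}{m_i}\Big(Q_i\min_{j\to i}(T_j^{\rm lb}-T_i^{\rm lb})-\kappa_iT_i^{\rm lb}\Big)\ge T_i^{\rm lb}.$$
So the return bounds hold by induction.

Finally, (3) is nonnegative because $T_j\le\hat T_i$. In Phase 1,
$$\hat Q_i(\hat T_i-T_j)\le\frac{\langle T_i-T_j^{\rm lb}\rangle_{\mu_i}}{\langle1/Q_i\rangle_{\mu_i}}\le\max_\sigma Q_i^\sigma(T_i^\sigma-T_j^{\rm lb}).$$
In the later phases, the same bound holds with the factor $1+\gamma$. Hence $P_i\le P_i^{\rm ub}$ by Assumption III.4(iii). The right-hand side of (9) is at least $K_1+K_2+K_3$. ∎

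The number of cells does not appear in (9). The proof also supplies an explicit feasible starting point for the numerical solver.

### Lower bounds and meshed grids

We now encode Boolean formulas in DHGs. An assignment is identified with its set of true literals. The *solution graph* of a formula joins two satisfying assignments if they differ in one variable. We use the following result of Hearn and Demaine [16, Corollary 6 and Theorem 12 of the arXiv version].

**Lemma III.8.** *Consider simple connected planar graphs in which each vertex has three edges, with weights $(2,2,2)$ or $(2,1,1)$. Call an orientation legal if each vertex has incoming weight at least $2$. It is PSPACE-complete to decide whether two given legal orientations are connected through legal orientations by single edge reversals.*

Let $\Phi$ be a conjunction of clauses, each with two or three literals of distinct variables. Suppose that each literal occurs at most three times and that the variable–clause incidence graph is connected. Define a two-pipe grid $\mathcal G_\Phi$ without TESs as follows.

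- Each variable $y$ has a supply vertex $h_y$ with a *hot producer*.
- Each literal $\ell\in\{y,\bar y\}$ has a supply vertex $p_\ell$, fed by a pipe from $h_y$ and by a *warm producer*. It serves a consumer with demand $800$ and flow bounds $[19,21]$.
- Each clause $C$ has a supply vertex $w_C$, fed by a pipe from each $p_\ell$ with $\ell\in C$. It serves a consumer with demand $40$ and flow bounds $[1/2,2]$.

All other flows lie in $[0,24]$. We set $P^{\rm ub}=4000$ and $\Delta t=1$. The vertices $p_\ell$ have mass $M=10^7$, and all other cells have mass $50$. All cells share a fixed rational loss coefficient $\kappa\in[0,10^{-6}]$. These constants are not optimized. The temperature bounds are:

| Cells | Bounds |
|---|---|
| Consumers and return cells | $[0,50]$ |
| Warm producers | $[51,61]$ |
| Vertices $w_C$ | $[77,81]$ |
| Other supply cells | $[51,81]$ |

Since $Q_i\le48$, Assumption II.1 holds.

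A *mode* $(A,\omega)$ consists of a satisfying assignment $A$ and a true literal $\omega(C)$ in each clause $C$. It defines the following operation.

- The two types of consumers have flows $20$ and $1$.
- The vertex $w_C$ draws 98% of its inflow from $p_{\omega(C)}$ and the rest equally from its other pipes.
- The vertex $p_\ell$ draws 98% of its inflow from $h_y$ if $\ell\in A$, and 2% otherwise.
- Twin pipes carry equal flows.
- Hot and warm producers apply (3) with planned temperatures $80$ and $60$.

All flows then lie in $[0.01,23]$. Solving along the cut graph gives a unique steady state for each mode, computable in polynomial time.

**Proposition III.9.** *Let $x^I,x^{II}$ be the steady states of two modes with assignments $A^I,A^{II}$.*

*(a) They are set points with margin $1/2$ that satisfy Assumption III.4. If $A^I$ and $A^{II}$ are connected in the solution graph, there is a transition with margin $1/2$.*

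*(b) Suppose that Problem III.2 is feasible at $x^I$ for some terminal region and horizon $N$. Then there are sets of literals $A^I=\alpha_0,\alpha_1,\dots,\alpha_{N+75}=A^{II}$ such that each $\alpha_k$ meets every clause and no $\alpha_k\cup\alpha_{k+1}$ contains complementary literals.*

*(c) In case (b), if $\Phi$ has $\nu$ variables, the distance from $A^I$ to $A^{II}$ in the solution graph is at most $\nu(N+75)$.*

*Proof.* (a) First let $\kappa=0$. In the steady state of a mode, $p_\ell$ and its outgoing pipes have temperature $79.6$ if $\ell$ is true and $60.4$ otherwise.

Start there and switch from $(A,\omega)$ to a mode $(A',\omega')$ in which every $\omega'(C)$ belongs to $A\cap A'$. For $\ell\in A\cap A'$, the vertex $p_\ell$ and its outgoing pipes stay at $79.6$. All supply cells except the consumers stay in $[60,80]$. Hence
$$T_{w_C}\ge0.98\cdot79.6+0.02\cdot60>79$$
at all times. Consumers and return cells stay in $[20,40]$. This lossless trajectory has margin $1$.

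For general $\kappa$, take a lossless trajectory as $\hat T$ in (4). Paths of the cut graph have at most $12$ cells, and $|\xi_i|\le80\kappa/0.01$. So the error grows by less than $0.1$, by Lemma III.3(a). By Lemma III.3(b), holding a mode drives the state to its steady state. In particular, each steady state is within $0.1$ of its lossless counterpart.

A switch of the above kind that starts within $0.2$ of the lossless steady state therefore keeps margin $0.7$. It eventually comes within $0.2$ of the next lossless steady state, so such switches can be chained. The heat flows (3) stay in $[0,4000]$.

If $A$ and $A'$ are adjacent, every clause has a literal in $A\cap A'$, since no clause contains complementary literals. We can thus follow any path in the solution graph. A last switch changes only $\omega$ and leads to $x^{II}$.

Assumption III.4 holds with $\gamma=1/25$. In its part (ii), both sides of the second inequality vanish, so the value of $\underline Q_i$ is irrelevant.

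(b) We use two facts that hold under arbitrary admissible inputs. Call a literal $\ell$ *hot* in a state if $T_{p_\ell}>74$.

*Complementary literals compete for hot water.* Let $z_\ell=\max(T_{p_\ell}-61,0)$, and let $a_\ell$ be the flow from $h_y$ to $p_\ell$. The inflow of $p_\ell$ is at least $19$. The part $a_\ell$ has temperature at most $81$, and the rest at most $61$. By (2),
$$z_\ell^+\le(1-19/M)z_\ell+20a_\ell/M.$$
Since $a_y+a_{\bar y}\le24$, the convex condition
$$z_y+z_{\bar y}\le480/19<25.3\quad\text{for all }y\tag{10}$$
is preserved. It holds at both set points.

*In a state that starts an infinite admissible trajectory, every clause has a hot literal.* Suppose that $C$ has none. Each $T_{p_\ell}$ changes by at most $(48\cdot30+1)/M<1.5\cdot10^{-4}$ per step. So $T_{p_\ell}\le75$ for all $\ell\in C$ during the next $5000$ steps.

Let $H$ be the sum of $m_iT_i$ over $w_C$ and its incoming pipes, and let $q_\ell$ be the flows of these pipes. During these steps,
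$$H^+-H\le\sum_{\ell\in C}q_\ell(T_{p_\ell}-T_{w_C})\le\tfrac12(75-77)=-1.$$
But $\mathbb X$ confines $H$ to an interval of length at most $50(3\cdot30+4)=4700$. This is a contradiction.

Now take a feasible trajectory $x(0),\dots,x(N)$. Append $75$ equally spaced points of the segment from $x(N)$ to $x^{II}$, ending at $x^{II}$. The terminal region is convex and invariant, so each state in this list starts an infinite admissible trajectory. Each also satisfies (10).

Let $\alpha_k$ be the set of hot literals of the $k$th state. It meets every clause, and the first and last sets are $A^I$ and $A^{II}$. Consecutive states differ by at most $30/75=0.4$ in each $T_{p_\ell}$. Complementary literals in $\alpha_k\cup\alpha_{k+1}$ would therefore give $z_y+z_{\bar y}>25.6$ in one state, contradicting (10).

(c) Complete $\alpha_k\cup\alpha_{k+1}$ to an assignment $A_k$. Then $A_0=A^I$ and $A_{N+74}=A^{II}$. Both $A_{k-1}$ and $A_k$ contain $\alpha_k$, and every assignment containing $\alpha_k$ satisfies $\Phi$. So their distance is at most $\nu$. ∎

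With the constant input $u^{II}$, the dynamics are nonexpansive in the maximum norm. The ball of radius $1/2$ about $x^{II}$ is thus a terminal region. Consequently, if $A^I$ and $A^{II}$ are not connected, no controller of any kind achieves a transition.

**Theorem III.10.** *Among the grids $\mathcal G_\Phi$ with the set points of Proposition III.9, the following hold for $x_0=x^I$ and every terminal region in the sense of Definition III.1.*

*(i) There is a grid with exactly one ring for which Problem III.2 is infeasible for all $N$.*

*(ii) For each $n\ge2$, there is a radial grid for which feasibility requires $N\ge n-75$. Theorem III.7 applies to it with $W=O(n)$ and with $\tau,\Theta,\Lambda,1/\eta,1/\gamma$ bounded independently of $n$.*

*(iii) For each $n\ge1$, there is a grid with $O(n)$ cells that has a transition with margin $1/2$, but for which feasibility requires $N\ge2^n/(6n)-75$.*

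*(iv) Deciding whether Problem III.2 is feasible for some $N$ is PSPACE-hard. This holds for planar supply networks, and under the promise that there is either a transition with margin $1/2$ or no transition.*

*Proof.* (i) Take $\Phi=(y_1\vee\bar y_2)\wedge(\bar y_1\vee y_2)$. Its grid has one ring, and its only two solutions are not adjacent.

(ii) Take the clauses $\bar y_i\vee y_{i+1}$ for $1\le i<n$, and pass from all variables false to all true. The grid is radial. We have $\underline Q_i\ge0.01$, and directed supply paths have at most $7$ cells. Lemma III.6 gives $\delta<0.06$, and the claimed bounds on the constants follow.

If $y_i\in\alpha_k$, then $k\ge1$ and $\bar y_i\notin\alpha_{k-1}$. For $i<n$, this forces $y_{i+1}\in\alpha_{k-1}$. Starting from $y_1\in\alpha_{N+75}$, we obtain $N+75\ge n$.

(iii) Use variables $y_{i,1},\dots,y_{i,6}$ for $1\le i\le n$. The clauses $y_{i,j}\vee\bar y_{i,j+1}$, $1\le j\le5$, turn group $i$ into a counter. Its value is its number of true variables, and a flip changes one counter by one. For $i\ge2$, add the clauses
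$$\bar y_{i,1}\vee y_{i,2}\vee\bar y_{i-1,1},\qquad \bar y_{i,3}\vee y_{i,4}\vee y_{i-1,6},\qquad \bar y_{i,5}\vee y_{i,6}\vee\bar y_{i-1,1}.$$
They say that the values $1,3,5$ of counter $i$ require counter $i-1$ to be at $0,6,0$, respectively. Even values require nothing. Each literal occurs at most three times.

Let all counters be $0$ in $A^I$. In $A^{II}$, let counter $n$ be $6$ and the others $0$.

We claim that counter $i$ can pass between $0$ and $6$ whenever counter $i+1$ is even or absent, with all lower counters starting and ending at $0$. This is clear for $i=1$. For $i>1$, move counter $i$ to $2$ and, by induction, counter $i-1$ to $6$. Then move counter $i$ to $4$, counter $i-1$ back to $0$, and counter $i$ to $6$. All moves are reversible. So $A^I$ and $A^{II}$ are connected.

Conversely, every passage of counter $i$ visits $1,3,5$ and hence contains two passages of counter $i-1$. The distance is thus at least $2^n$. Apply Proposition III.9 with $\nu=6n$.

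(iv) Take an instance of Lemma III.8, with one variable for the orientation of each edge. At a vertex, let the literals $\ell_1,\ell_2,\ell_3$ say that its edges point inward. For weights $(2,2,2)$, add the clause $\ell_1\vee\ell_2\vee\ell_3$. For weights $(2,1,1)$, add $\ell_1\vee\ell_2$ and $\ell_1\vee\ell_3$. Solutions are exactly the legal orientations, and each literal occurs at most twice.

The supply network is planar: draw $p_y,h_y,p_{\bar y}$ along each edge, and place the one or two clause vertices near each original vertex. By Proposition III.9, connected orientations give a transition with margin $1/2$, which enters every terminal region. Otherwise, no horizon is feasible. ∎

Parts (iii) and (iv) are tight in the following setting.

**Proposition III.11.** *Consider a grid without TESs with $\beta=\min_i\Delta t\,\kappa_i/m_i>0$, and a terminal region of radius $\varrho$. If there is a transition with margin $\varrho$, then Problem III.2 is feasible at $x^I$ for*
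$$N\ge\big(1+2T_{\max}/(\beta\varrho)\big)^{|\mathcal C|}.$$
*For rational data, this case can be distinguished in polynomial space from the case that no horizon is feasible.*

*Proof.* Each map $f(\cdot,u)$ is a contraction with factor $1-\beta$ in the maximum norm. Let $\zeta=\beta\varrho/2$. Form a directed graph on the points of $\zeta\mathbb Z^{\mathcal C}\cap\mathbb X$ with margin $\varrho/2$. Join $z$ to $z'$ if $\|f(z,u)-z'\|_\infty\le\zeta$ for some $u\in\mathbb U$.

Rounding a transition with margin $\varrho$ gives a walk from the rounded $x^I$ to a point within $\varrho/2$ of $x^{II}$. Conversely, apply the inputs of any such walk to the grid, starting at $x^I$. The state stays within $\zeta/\beta=\varrho/2$ of the walk. It is therefore admissible and ends in the terminal region, where it can remain.

A shortest walk repeats no point, which gives the bound on $N$. Since $f$ is affine in $u$, adjacency is decided by a linear program. A walk can thus be guessed in polynomial space, and Savitch's theorem completes the proof. ∎

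For lossy grids without TESs, the problem with a margin is hence PSPACE-complete. With fixed parameters, margin and radius, its worst-case horizon is $2^{\Theta(|\mathcal C|)}$.

## IV. Case Study

We first illustrate Lemma III.5 on a lossless radial grid. Producers 1 and 2, at temperatures $80$ and $40$, feed a vertex $v$. A pipe leads from $v$ to a vertex $w$, which is also fed by producer 3 at temperature $80$. Each vertex serves a consumer. The consumer at $w$ has flow $10$ and requires $T_w\ge75$.

| | Set point $I$ | Set point $II$ | Averaged flows | Lemma III.5, $\mu_v=1/2$ |
|---|---|---|---|---|
| Flow of producer 1 | 13.5 | 1.5 | 7.5 | 5.1 |
| Flow of producer 2 | 1.5 | 13.5 | 7.5 | 5.1 |
| Flow of producer 3 | 1 | 9 | 5 | 8.2 |
| Flow of pipe $(v,w)$ | 9 | 1 | 5 | 1.8 |
| Flow of consumer at $v$ | 6 | 14 | 10 | 8.4 |
| $T_v$ | 76 | 44 | 60 | 60 |
| $T_w$ | 76.4 | 76.4 | 70 | 76.4 |

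A slow linear ramp of the flows violates the bound at $w$ by about $5$. The path of Lemma III.5 keeps $T_w=76.4$ throughout. Here $b_w-b_v=\ln9$, so $w$ has completed 90% of its change when $v$ is halfway.

The second example shows that the condition $\varepsilon>\delta$ cannot simply be omitted. Two producers feed a vertex $w$ through two separate pipes, each with mass $M=10^7$ and loss coefficient $1$. All other cells are lossless with mass $50$, and $\Delta t=1$.

The consumer at $w$ has demand $10$ and flow bounds $[1/2,1]$. Other flows are at most $2$, and heat flows at most $200$. The temperature bounds are $[45,100]$ at $w$, $[0,60]$ at the consumer and the return cells, and $[0,100]$ elsewhere. In set point $I$, both producers are at $99$ and the pipe flows are $0.97$ and $0.01$. Set point $II$ exchanges the flows. This grid is radial, both assumptions hold with $\gamma=0.02$, and the margin exceeds $1/2$.

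The pipe temperatures $T_1,T_2$ satisfy
$$M(T_i^+-T_i)\le q_i(100-T_i)-T_i,\qquad q_1+q_2\le1.$$
Starting at $x^I$, we thus have $T_i\le50$ at all times. For $S=T_1+T_2$, it follows that
$$M(S^+-S)\le100-\min_iT_i-S\le150-2S,$$
so $S\le75$ at all times.

A transition would have a first time with $T_2\ge T_1$. These temperatures change by at most $2\cdot10^{-5}$ per step, so both would stay below $40$ for the next $2000$ steps. In each of these steps, $T_w$ would fall by at least $0.05$, which is incompatible with its bounds. Hence there is no transition.

## V. Conclusion

In radial two-pipe grids with reserve and a margin above the loss term, initial feasibility of a set point change need not be assumed. It holds with the explicit horizon (9), whose linear dependence on $W$ is necessary. In meshed grids, no choice of convex invariant terminal regions avoids exponential horizons in general, and no efficient general feasibility test exists unless P = PSPACE.

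The results assume constant demand and, as in [1], fixed flow directions and no pressure constraints. Cascaded connections, such as the one in the example of [1], are not covered by Theorem III.7. These extensions, and the sharp margin needed in lossy radial grids, remain open.
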